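# Five points are needed: a lower bound for non-linear equivariant layers on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyholm, Carlsson, Weiler and Persson express every equivariant operator on a homogeneous space as an integral whose integrand may depend on the entire feature map. Apart from normalisation, the architectures they derive read the feature map at only two points at a time. We ask how many points must be read for networks with scalar features, of any depth and width, to be universal. On the sphere $S^n$ with symmetry group $O(n+1)$, at least five are needed for every $n\ge5$. On $S^5$ the answer is exactly five, and on any compact connected $G/H$ it is at most $\dim H+2$. For $n\ge5$, two-point layers fail even with vector features. The lower bound comes from two non-homeomorphic three-manifolds in $S^5$ on which the distances between four random points have the same joint law.

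## 1 Introduction

Equivariant networks build the symmetries of their input into every layer. Nyholm et al. (2025) describe non-linear equivariant layers on $G/H$ by the formula
$$[\Phi f](g)=\int_{G'}\hat\omega(g^{-1}f,g')\,\mathrm dg'. \tag{1}$$
They prove that (1) is universal by placing the target operator inside $\hat\omega$. We study how far this result survives when $\hat\omega$ is assembled from a bounded number of values of $f$.

### 1.1 The machine learning perspective

An attention score compares two features. Nyholm et al. (2025, Section 5.5) suggest enriching scalar attention with further values such as $[g^{-1}f](g'^2)$. Stacking layers also combines many values, so the relevant question concerns whole networks:

> *How many points must a layer read when depth and width are unlimited?*

The closest results concern point clouds. A single round of four-body descriptors is incomplete (Pozdnyakov et al., 2020), as is distance-based message passing of any depth (Pozdnyakov & Ceriotti, 2022). Joshi et al. (2023) organise such results by body order, and Hordan et al. (2026) prove lower bounds for MACE that weaken as the depth grows. On the positive side, message passing with scalar and vector features is complete in three dimensions (Dym et al., 2026). These networks store features only at the points of the cloud. The networks considered here store them everywhere in space, so the point cloud lower bounds do not apply.

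### 1.2 The mathematical perspective

A metric measure space is determined by the laws of its random distance matrices of all sizes (Gromov, 1999). Size two is not enough, even for smooth surfaces (Mémoli & Needham, 2018). We need a coincidence of size four that persists under every layer. We find it in the isoparametric family of Cartan (1940) in $S^5$.

For $SO(n+1)$ there is an easy lower bound, since $n$ points cannot detect orientation. We use the full isometry group, where this obstruction is absent.

### 1.3 Summary of results

Let $m(X)$ be the least number of points per layer for which scalar networks on $X$ are universal.

- The two focal manifolds of Cartan's quartic $F$ have the same four-point distance law (Corollary 3.2).
- For $n\ge5$, no four-point network on $S^n$ distinguishes $F$ from $-F$, while one five-point layer does. Hence $m(S^n)\ge5$ (Theorem 3.4).
- Two-point networks with scalar and vector features fail on the same pair (Theorem 3.5).
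- The bound is attained: $m(S^5)=5$ (Theorem 4.4).
- In general, $m(G/H)\le\dim H+2$ (Theorem 4.2).

We do not determine $m(S^n)$ exactly for $n\ge6$.

### 1.4 Outline

Section 2 defines the layers and the quartic. Sections 3 and 4 prove the lower and upper bounds. Section 5 applies them to known architectures, and Section 6 lists open questions. Appendix A contains the local geometry needed on $S^5$.

## 2 Mathematical preliminaries

Let $G$ be a compact Lie group and $X=G/H$ a connected homogeneous space with base point $x_0$. Haar measures are normalised. On $S^n$ we always take $G=O(n+1)$.

### 2.1 Layers that read finitely many points

A scalar feature map is an element of $C(X,\mathbb R^c)$, corresponding to a trivial representation of $H$.

**Definition 2.1** ($m$-point layer). Let $G'$ be a compact group, let $y_1,\dots,y_m:G'\to X$ be continuous with $y_1\equiv x_0$, and let $\beta:(\mathbb R^c)^m\times G'\to\mathbb R^{c'}$ be continuous. The associated *$m$-point layer* is (1) with
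$$\hat\omega(f,g')=\int_H\beta\big(f(hy_1(g')),\dots,f(hy_m(g')),g'\big)\,\mathrm dh. \tag{2}$$
An *$m$-point network* is a finite composition of such layers, with any numbers of channels.

The average over $H$ enforces the Mackey condition. It leaves unchanged any operator whose output is already a function on $X$. Pointwise maps and convolutions with continuous invariant kernels are two-point layers. A layer can copy its input to extra channels, so network outputs can be concatenated, added and multiplied.

**Definition 2.2** (Universality). A class of networks is *universal* if, for every $c$, it approximates every continuous equivariant map $C(X,\mathbb R^c)\to C(X,\mathbb R)$ uniformly on compact sets.

The following criterion is standard; compare Chen et al. (2019).

**Lemma 2.3.** *Suppose that whenever $[\Phi f](x)=[\Phi f'](x')$ for all $m$-point networks, some $g\in G$ satisfies $gx=x'$ and $f'\circ g=f$. Then $m$-point networks are universal.*

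*Proof.* Let $\mathcal C$ be a compact set of inputs. The functions $(f,x)\mapsto[\Phi f](x)$ form a unital algebra separating the points of the compact space $(G\mathcal C\times X)/G$. Apply the Stone–Weierstrass theorem. ∎

### 2.2 Cartan's quartic

View $u\in\mathbb R^6$ as a $2\times3$ matrix with rows $p,q$, or as $p+iq\in\mathbb C^3$. A dot denotes the complex bilinear product, and $\langle\ ,\ \rangle$ the real inner product. Put
$$Q(u)=u\cdot u=|p|^2-|q|^2+2i\langle p,q\rangle,\qquad F(u)=2|Q(u)|^2-|u|^4 .$$
The diagonal matrix with entries $\cos\vartheta,\sin\vartheta$ has $F=\cos4\vartheta$. By the singular value decomposition, the level sets of $F$ in $S^5$ are the orbits of $SO(2)\times SO(3)$. The circle of diagonal matrices meets them orthogonally. The polynomial $F$ is harmonic, so $\Delta F=-32F$ on $S^5$.

The *focal manifolds* are $M_\pm=\{F=\pm1\}\subset S^5$. The set $M_+$ consists of the rank-one matrices and is covered by $S^1\times S^2$. The set $M_-=\{Q=0\}$ is diffeomorphic to $SO(3)$. They are therefore not homeomorphic.

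**Lemma 2.4.** *For $0<\rho<1/\sqrt2$, the set $M_+$ contains the vertices of a planar regular pentagon of circumradius $\rho$, and $M_-$ does not.*

*Proof.* The set $M_+$ contains the great two-sphere $q=0$.

Suppose five points of the circle $c+a\cos s+b\sin s$ lie in $M_-$. Here $a,b,c$ are orthogonal, $|a|=|b|=\rho$ and $|c|^2=1-\rho^2$. On this circle $Q$ is a trigonometric polynomial of degree two with five zeros, so it vanishes. Hence
$$a\cdot b=a\cdot c=b\cdot c=0,\qquad a\cdot a=b\cdot b=-c\cdot c=:\mu .$$
Totally isotropic subspaces of $\mathbb C^3$ have real dimension at most two, so $\mu\neq0$. After multiplying by a phase, $0<\mu\le\rho^2<|c|^2$.

Write the matrix with columns $a,b,c$ as $W_1+iW_2$. Both $W_1^\top W_1\pm W_2^\top W_2$ are diagonal, so each $W_j$ has orthogonal columns. The $3\times3$ matrix $W_1^\top W_2$ is skew, hence singular. Thus some column of $W_1$ or $W_2$ vanishes, and one of $a,b,c$ has squared length $\mu$.

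This vector cannot be $c$. So $\mu=\rho^2$, and both $a$ and $b$ are real. Then $c$ is a complex multiple of $a\times b$, which gives $|c|^2=\mu$, a contradiction. ∎

## 3 Four points do not suffice

We first prove a symmetry of four-point statistics. We then show that every four-point layer preserves it.

### 3.1 A four-point identity

**Theorem 3.1.** *Let $u_1,\dots,u_4$ be independent and uniform on $S^5$, with Gram matrix $\mathbf G$. Then*
$$\big(\mathbf G,F(u_1),\dots,F(u_4)\big)\ \overset{d}{=}\ \big(\mathbf G,-F(u_1),\dots,-F(u_4)\big).$$

The proof extends a generating function of $Q$ from complex to quaternionic arguments, where it has more symmetry. The matrices used form a Clifford system, as in Ferus et al. (1981).

*Proof.* For $v\in\mathbb H=\mathbb R^4$, define $P_v(a,b)=(vb,\bar va)$ on $\mathbb H^2=\mathbb R^8$. These matrices are symmetric and traceless, and $P_vP_w+P_wP_v=2\langle v,w\rangle I$. For a symmetric $4\times4$ matrix $\Lambda$ near $I$ and $v_1,\dots,v_4$ near $0$, set
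$$\Psi(\Lambda,v)=\det\big(\Lambda\otimes I_8-\operatorname{diag}(P_{v_1},\dots,P_{v_4})\big)^{-3/8}.$$

*Restriction.* The anticommuting involutions $P_1,P_i$ are orthogonally equivalent to four copies of the pair $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right),\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The forms $\operatorname{Re}Q,\operatorname{Im}Q$ are given by three copies of that pair. So when all $v_j\in\mathbb C$,
$$\Psi=\pi^{-12}\int_{(\mathbb R^6)^4}\exp\Big(-\sum_{j,k}\Lambda_{jk}\langle u_j,u_k\rangle+\sum_j\langle v_j,Q(u_j)\rangle\Big)\mathrm du. \tag{3}$$

*Symmetry.* For a unit vector $e$, conjugation by $P_e$ sends $P_v$ to $P_{2\langle v,e\rangle e-v}$. Hence $\Psi$ is unchanged when one element of $SO(4)$ is applied to all the $v_j$.

*A wave equation.* We claim that for each $j$,
$$\partial_{\Lambda_{jj}}^2\Psi=\Delta_{v_j}\Psi. \tag{4}$$
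Take $j=1$, and let $B$ be the submatrix with block indices $2,3,4$. The determinant equals
$$\det B\cdot\det(\Lambda_{11}I-P_{v_1}-C),\qquad C=\sum_{j,k\ge2}\Lambda_{1j}\Lambda_{1k}(B^{-1})_{jk}.$$
Neither $B$ nor $C$ depends on $\Lambda_{11}$ or $v_1$.

Choose orthonormal $e_1,e_2,e_3$ whose span contains $v_2,v_3,v_4$. Since $B^{-1}$ is a polynomial in $B$, the symmetric matrix $C$ lies in the algebra generated by $P_{e_1},P_{e_2},P_{e_3}$. Products of two or three distinct generators are skew. Therefore $C=cI+P_w$ for some $c$ and $w$, and
$$\Psi=(\det B)^{-3/8}\big((\Lambda_{11}-c)^2-|v_1+w|^2\big)^{-3/2}.$$
For $s=t^2-|v|^2$ with $v\in\mathbb R^4$, one has $(\partial_t^2-\Delta_v)s^\alpha=2\alpha(2\alpha+3)s^{\alpha-1}$. This vanishes at $\alpha=-3/2$, which proves (4).

*Conclusion.* Let $D_j$ and $D_j'$ be the Laplacians in the first two and the last two coordinates of $v_j$. Exchanging these pairs is an element of $SO(4)$. With (4), this gives at $v=0$
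$$\prod_jD_j^{k_j}\,\Psi=\prod_j(D_j')^{k_j}\,\Psi=\prod_j\big(\partial_{\Lambda_{jj}}^2-D_j\big)^{k_j}\Psi .$$
The first and last expressions can be computed from (3). They insert into the Gaussian integral the factors
$$\prod_j|Q(u_j)|^{2k_j}\qquad\text{and}\qquad\prod_j\big(|u_j|^4-|Q(u_j)|^2\big)^{k_j}.$$
Differentiating in $\Lambda$ at $I$ inserts any monomial in $\mathbf G$ on both sides. The two resulting polynomials are homogeneous of the same degree in each $u_j$, so their averages over $(S^5)^4$ agree. Moments determine the law of bounded variables, and $|Q|^2\mapsto1-|Q|^2$ is the map $F\mapsto-F$. ∎

*Remark.* With five points, $C$ can contain the product of four generators, which is symmetric. The same transition from three to four generators appears in the theorem of Cohn (1954) on Jordan algebras.

**Corollary 3.2.** *Four independent uniform points of $M_+$ and four of $M_-$ have distance matrices with the same law. This fails for five points.*

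*Proof.* Given the values $F(u_j)$, the points are independent and uniform on the corresponding orbits. This conditional law is weakly continuous in the values, so Theorem 3.1 holds conditionally for all values in $[-1,1]^4$. Take them all equal to $1$. For five points the supports differ by Lemma 2.4. ∎

### 3.2 Networks with scalar features

For $n\ge5$ write $y=(u,z)\in\mathbb R^6\times\mathbb R^{n-5}$, and define
$$F(y)=F(u),\qquad \tau(y)=(|u|,F(u)),\qquad\bar\tau(y)=(|u|,-F(u)).$$
On $S^n$, the fibres of both $\tau$ and $\bar\tau$ are the orbits of $K=O(2)\times O(3)\times O(n-5)$.

**Proposition 3.3.** *For any $y_1,\dots,y_4\in S^n$ and Haar-random $g$, the tuples $(\tau(gy_j))_j$ and $(\bar\tau(gy_j))_j$ have the same law.*

*Proof.* First let $y=(y_j)$ be independent and uniform. The directions $u_j/|u_j|$ are independent, uniform on $S^5$, and independent of the $z_j$. By Theorem 3.1, $\tau(y)$ and $\bar\tau(y)$ have the same joint law with the Gram matrix of $y$.

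For continuous $\psi$, put $D(y)=\int_G[\psi(\tau(gy))-\psi(\bar\tau(gy))]\,\mathrm dg$. This is a continuous function of the Gram matrix, so
$$\mathbb E D^2=\mathbb E\big[D(y)\big(\psi(\tau(y))-\psi(\bar\tau(y))\big)\big]=0.$$
Thus $D$ vanishes everywhere. ∎

**Theorem 3.4.** *Let $n\ge5$. For every four-point network $\Phi$ on $S^n$ there is a continuous $q$ with*
$$\Phi(F)=q\circ\tau,\qquad\Phi(-F)=q\circ\bar\tau .$$
*In particular, the two outputs have the same distribution of values. There is a five-point layer $\lambda$ with $\lambda(-F)=0$ and $\|\lambda(F)\|_\infty=1$, and every four-point network satisfies*
$$\max_\pm\|\Phi(\pm F)-\lambda(\pm F)\|_\infty\ge\tfrac12. \tag{5}$$

*Proof.* We use induction on the depth. The inputs $F,-F$ have the stated form. Apply a layer to $p\circ\tau$ and $p\circ\bar\tau$. Both outputs are $K$-invariant, so they can be written $q\circ\tau$ and $\bar q\circ\bar\tau$ with $q,\bar q$ continuous.

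Let $\mu$ be the common law of $\tau$ and $\bar\tau$. For continuous $\chi$, absorbing $h$ into $g$ in (2) gives
$$\int\chi q\,\mathrm d\mu=\int_{G'}\int_G\chi(\tau(gy_1))\,\beta\big(p(\tau(gy_1)),\dots,p(\tau(gy_4)),g'\big)\,\mathrm dg\,\mathrm dg',$$
where $y_j=y_j(g')$. Replacing $\tau$ by $\bar\tau$ gives $\int\chi\bar q\,\mathrm d\mu$. The two integrals agree by Proposition 3.3, so $q=\bar q$.

For $\lambda$, take $G'$ trivial and let $y_1,\dots,y_5$ be a planar regular pentagon of circumradius $1/2$. Put $\beta(s)=C\prod_j(s_j-1+\varepsilon)_+$. Lemma 2.4 and compactness give $\lambda(-F)=0$ for small $\varepsilon$, while $\lambda(F)\neq0$. Choose $C$ to normalise. Then (5) follows from $\|\Phi(F)\|_\infty=\|\Phi(-F)\|_\infty$. ∎

### 3.3 Networks with vector features

Now let features take values in $\mathbb R^a\oplus(\mathbb R^{n+1})^b$, with $G$ acting on the second summand. This includes tangent vector fields. Consider layers
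$$[\Phi f](x)=\int_{S^n}\beta\big(x,y,f(x),f(y)\big)\,\mathrm dy \tag{6}$$
with $\beta$ continuous and equivariant.

**Theorem 3.5.** *For $n\ge5$, every composition of layers (6) with scalar input and output satisfies (5).*

*Proof.* Let $\Sigma$ be spanned by the diagonal $2\times3$ matrices and, if $n>5$, one unit vector of $\mathbb R^{n-5}$. It is the fixed space of its pointwise stabiliser in $K$. At points of $\Sigma$, the vector channels of a $K$-equivariant feature therefore lie in $\Sigma$.

Let $R$ be the reflection $\vartheta\mapsto\pi/4-\vartheta$ of the diagonal plane, extended trivially to $\Sigma$. Then $\tau\circ R=\bar\tau$. Call $K$-equivariant features $f,f'$ *twins* if $f'(Rs)=Rf(s)$ on $\Sigma\cap S^n$, with $R$ acting trivially on scalars. The inputs $F,-F$ are twins, and scalar twins have the same range. It suffices to show that (6) preserves twins.

A uniform point is $ks$, where $k\in K$ is Haar-random and $s$ independently has an $R$-invariant law on $\Sigma\cap S^n$. Let $k_\Sigma$ be the compression of $k$ to $\Sigma$. For $s_0\in\Sigma\cap S^n$, consider
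$$\beta\big(s_0,ks,f(s_0),kf(s)\big).$$
Its scalar channels, and the inner products of its vector channels with any $e\in\Sigma$, are orthogonal invariants of vectors in $\Sigma$ and $k\Sigma$. They thus depend on $k$ only through $k_\Sigma$. Passing to $f',Rs_0,Rs,Re$ gives the same functions of $Rk_\Sigma R$. It remains to show that $k_\Sigma$ and $Rk_\Sigma R$ have the same law.

Only the $2\times2$ block matters. The pointwise stabiliser meets every component of $O(2)\times O(3)$, so we may use $SO(2)\times SO(3)$. The block is then the entrywise product of a plane rotation and the corner of a random rotation of $\mathbb R^3$. In Euler angles it is
$$\begin{pmatrix}\alpha_1+\alpha_2&\alpha_3-\alpha_4\\ \alpha_3+\alpha_4&\alpha_1-\alpha_2\end{pmatrix},\qquad
\begin{aligned}\alpha_1&=t\cos\chi\cos\phi,&\alpha_2&=(1-t)\cos\chi\cos\psi,\\ \alpha_3&=t\sin\chi\sin\phi,&\alpha_4&=(1-t)\sin\chi\sin\psi,\end{aligned}$$
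where $t\in[0,1]$ and the three angles are independent and uniform.

Conjugation by $R$ exchanges $\alpha_2,\alpha_3$ and negates $\alpha_4$. Moments with an odd exponent vanish. Writing $[k]=\Gamma(k+\frac12)/\Gamma(\frac12)$ and $N=\sum k_j$, beta integrals give
$$\mathbb E\prod_j\alpha_j^{2k_j}=\frac{4^N\,[k_1+k_2][k_3+k_4][k_1+k_3][k_2+k_4]}{N!\,(2N+1)!}\prod_j[k_j].$$
This is symmetric in $k_2$ and $k_3$. ∎

## 4 How many points suffice

We now verify the criterion of Lemma 2.3, first on a general space and then on $S^5$.

### 4.1 General homogeneous spaces

Let $m\ge2$, and suppose $[\Phi f](x_*)=[\Phi f'](x_*')$ for all $m$-point networks. Place $f'$ on a second copy $X'$ of $X$.

Let $\mathcal A\subset C(X\sqcup X')$ be the uniform closure of the pairs $(\Phi f,\Phi f')$. It is an algebra, closed under applying layers on each copy. Two points have the same *colour* if $\mathcal A$ does not separate them. In particular $x_*$ and $x_*'$ have the same colour.

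Fix an invariant metric. Let $A$ consist of the elements of $\mathcal A$ that are finite sums of Laplace eigenfunctions. These are real analytic. Spectral projections are two-point layers, so truncating the heat kernel shows that $A$ is dense in $\mathcal A$.

**Lemma 4.1** (Matching). *Let $x\in X$ and $x'\in X'$ have the same colour, and let $y_2,\dots,y_m\in X$. Then some $g\in G$, viewed as a map $X\to X'$, sends $x$ to $x'$ and preserves the colour of each $y_j$.*

*Proof.* Take a finite tuple $a$ from $\mathcal A$ and $\varepsilon>0$. Apply to $a$ the layer with configuration congruent to $(x,y_2,\dots,y_m)$ and with $\beta(s)=(\varepsilon-\sum_{j\ge2}|s_j-a(y_j)|)_+$. Its output is positive at $x$, hence at $x'$. So the compact set
$$\Big\{g:\ gx=x',\ \sum_j|a(gy_j)-a(y_j)|\le\varepsilon\Big\}$$
is non-empty. These sets have the finite intersection property. ∎

The next proof uses the dimension count of Sontag (2002) and Amir et al. (2023).

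**Theorem 4.2.** $m(G/H)\le\dim H+2$.

*Proof.* Put $k=\dim H+1$ and $m=k+1$. Suppose no element of $\Omega=\{g:gx_*=x_*'\}$ satisfies $f'\circ g=f$. By density and compactness, there is a finite tuple $a$ from $A$ such that $E(g,y)=|a(gy)-a(y)|^2$ is a non-zero analytic function of $y$ for each $g\in\Omega$.

Since $X$ is connected, the compact analytic set
$$\{(g,y_1,\dots,y_k)\in\Omega\times X^k:\ E(g,y_j)=0\text{ for all }j\}$$
has dimension at most $\dim H+k(\dim X-1)<k\dim X$. It cannot project onto $X^k$, which contradicts Lemma 4.1. ∎

### 4.2 The five-sphere

Let $X=S^5$ and $m=5$. Now $A$ is an algebra of pairs of polynomials, closed under $\Delta$ and hence under $(a,b)\mapsto\langle\nabla a,\nabla b\rangle$. Algebras with this property were studied by Mendes & Radeschi (2020).

By Lemma 4.1, every colour occurs in both copies. So $A$ embeds in the polynomial functions on either copy, and is a domain of transcendence degree $r\le5$. Choose a transcendence basis $\pi=(a_1,\dots,a_r)$. For each $b$ in a countable linear basis of $A$, choose a non-zero polynomial relation $p_b(\pi,b)=0$ of least degree in $b$.

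Call a point *regular* if neither $\det\langle\nabla a_i,\nabla a_j\rangle$ nor any $\partial_bp_b(\pi,b)$ vanishes there. These are countably many non-zero elements of $A$. Hence regular points are dense, and regularity depends only on colour.

**Proposition 4.3.** *If $x\in X$ and $x'\in X'$ are regular and have the same colour, then some $g\in O(6)$ sends $x$ to $x'$ and preserves all colours.*

This is proved in Appendix A.

**Theorem 4.4.** $m(S^5)=5$.

*Proof.* Theorem 3.4 gives the lower bound. For the upper bound, take regular points $x_k\to x_*$. Lemma 4.1 gives points $x_k'\to x_*'$ of the same colours. Proposition 4.3 gives $g_k$ with $g_kx_k=x_k'$ and $f'\circ g_k=f$. Any limit point of the $g_k$ satisfies the requirement of Lemma 2.3. ∎

## 5 Consequences for known equivariant architectures

### 5.1 Scalar attention and higher powers

Consider the LieTransformer (Hutchinson et al., 2021) with trivial representations, as in Nyholm et al. (2025). Take a continuous positive score that is $H$-invariant in its position argument, so that the output is scalar. Its numerator and normalisation are two-point layers, and on compact sets of inputs their quotient is a pointwise layer.

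Adding dependence on $[g^{-1}f](g'^2)$ and $[g^{-1}f](g'^3)$, subject to the Mackey condition, gives four-point layers. By Theorem 3.4, no such network is universal on $S^n$ for $n\ge5$.

The next power escapes this example. The pentagon defining $\lambda$ is $x_0,tx_0,\dots,t^4x_0$ for a rotation $t$ of order five. So $\lambda$ averages a function of $[g^{-1}f](g'^j)$, $0\le j\le4$, over the $H$-conjugacy class of $t$.

Networks whose hidden features are arbitrary functions on $G$ are outside the scope of this bound.

### 5.2 Implicit steerable kernels

Kernels that depend on the two node features (Zhdanov et al., 2023) give layers of the form (6). By Theorem 3.5, on $S^n$ with $n\ge5$ they need feature types other than scalars and vectors to be universal.

### 5.3 Euclidean space

Definition 2.1 also makes sense for the Euclidean group on $\mathbb R^d$, and four points fail there for $d\ge6$. Add $|y|$ to the labels $\tau$ and $\bar\tau$. Proposition 3.3 then holds for arbitrary vectors, by homogeneity. For $g\in O(d)$, a layer evaluated at $gx$ reads the points $g(x+hy_j)$. The induction in Theorem 3.4 therefore applies on each sphere about the origin.

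Take the inputs $\pm\chi(|y|)F(y/|y|)$, where $\chi\in C_c^\infty(0,\infty)$ is non-negative with a unique maximum at $1$. Their maximum sets are $M_\pm$, so they are not congruent. Their outputs under any four-point network nevertheless have the same range.

## 6 Conclusions and future work

On compact connected spaces, the universality of (1) survives in approximate form when layers read boundedly many scalar features. On spheres of dimension at least five, that number cannot be below five, whatever the depth and width. On $S^5$ it equals five.

For $n\ge6$ we have $5\le m(S^n)\le\binom n2+2$. Whether five points suffice in every dimension remains open. It is also open whether four-point networks on a sphere ever separate inputs that two-point networks cannot.

## References

- Amir, Gortler, Avni, Ravina, Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
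- Cartan (1940). Sur des familles d'hypersurfaces isoparamétriques des espaces sphériques à 5 et à 9 dimensions. *Rev. Univ. Tucumán A* 1.
- Cecil, Ryan (2015). *Geometry of Hypersurfaces*. Springer.
- Chen, Villar, Chen, Bruna (2019). On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*.
- Cohn (1954). On homomorphic images of special Jordan algebras. *Canad. J. Math.* 6.
- Dym, Amir, Dang, Morris (2026). A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
- Ferus, Karcher, Münzner (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177.
- Gromoll, Grove (1988). The low-dimensional metric foliations of Euclidean spheres. *J. Differential Geom.* 28.
- Gromov (1999). *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser.
- Hordan, Derksen, Petrache, Dym (2026). Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
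- Hutchinson, Le Lan, Zaidi, Dupont, Teh, Kim (2021). LieTransformer: equivariant self-attention for Lie groups. *ICML*.
- Joshi, Bodnar, Mathis, Cohen, Liò (2023). On the expressive power of geometric graph neural networks. *ICML*.
- Mémoli, Needham (2018). Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646.
- Mendes, Radeschi (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30.
- Nyholm, Carlsson, Weiler, Persson (2025). Equivariant non-linear maps for neural networks on homogeneous spaces. arXiv preprint.
- Pozdnyakov, Ceriotti (2022). Incompleteness of graph neural networks for points clouds in three dimensions. *Mach. Learn. Sci. Technol.* 3.
- Pozdnyakov, Willatt, Bartók, Ortner, Csányi, Ceriotti (2020). Incompleteness of atomic structure representations. *Phys. Rev. Lett.* 125.
- Radeschi (2012). Low dimensional singular Riemannian foliations in spheres. arXiv:1203.6113.
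- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Takagi (1976). A class of hypersurfaces with constant principal curvatures in a sphere. *J. Differential Geom.* 11.
- Zhdanov, Hoffmann, Cesa (2023). Implicit convolutional kernels for steerable CNNs. *NeurIPS*.

## A Local rigidity on the five-sphere

We prove Proposition 4.3 with moving frames. Gromoll & Grove (1988) and Radeschi (2012) use related arguments to show that low-dimensional Riemannian foliations of spheres are homogeneous. Here we must show that two foliations are congruent.

We use one classification result.

**Theorem A.1** (Cartan, 1940; Takagi, 1976; see Cecil & Ryan, 2015, Chapter 3). *A connected hypersurface of $S^5$ with constant principal curvatures, at least three of them distinct, is congruent to an open part of a level set of $F$.*

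### A.1 Shared quantities

If $r=0$ there is only one colour, so assume $r\ge1$. Choose small neighbourhoods $U\ni x$ and $U'\ni x'$ that $\pi$ maps submersively, with connected fibres, onto the same ball $B$.

Each $b\in A$ is algebraic over $\pi$, so it is an analytic function of $\pi$ on each neighbourhood. The implicit function theorem for the relations $p_b$ shows that it is the same function on both. In particular, $\langle\nabla a_i,\nabla a_j\rangle$ defines a single metric on $B$ for which $\pi:U\sqcup U'\to B$ is a Riemannian submersion. By analyticity, it suffices to find $g$ with $gx=x'$ and $\pi\circ g=\pi$ near $x$.

Let $L,L'$ be the fibres through $x,x'$, of dimension $\ell=5-r$. Call a quantity *shared* if it is constant on $L\sqcup L'$. Every element of $\mathcal A$ is shared.

Each $\zeta\in N=T_{\pi(x)}B$ lifts to a normal field along $L\sqcup L'$. Define symmetric operators $S_\zeta$ and tangent fields $w_{\zeta\eta}=-w_{\eta\zeta}$ by
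$$\langle S_\zeta Y,Z\rangle=\langle\nabla_Y\zeta,Z\rangle,\qquad\langle w_{\zeta\eta},Y\rangle=\langle\nabla_Y\zeta,\eta\rangle$$
for $Y,Z$ tangent to the fibre. With $\eta$ summed over an orthonormal basis, the Codazzi equation is
$$(\nabla_YS_\zeta)Z-(\nabla_ZS_\zeta)Y=\sum_\eta\big(\langle w_{\zeta\eta},Y\rangle S_\eta Z-\langle w_{\zeta\eta},Z\rangle S_\eta Y\big). \tag{7}$$
The Ricci equation is
$$\mathrm dw_{\zeta\eta}^\flat(Y,Z)=\langle\nabla_Z\zeta,\nabla_Y\eta\rangle-\langle\nabla_Y\zeta,\nabla_Z\eta\rangle. \tag{8}$$
Put $W_\zeta\eta=w_{\zeta\eta}$ and $T_\zeta=\left(\begin{smallmatrix}S_\zeta&W_\zeta\\W_\zeta^\top&0\end{smallmatrix}\right)$.

**Lemma A.2.** *The following are shared, for all $\zeta,\eta,\xi,\nu\in N$:*

1. *traces of products of at most four operators $T$;*
2. *$\langle w_{\zeta\xi},w_{\eta\xi}\rangle$ and $\langle w_{\zeta\xi},S_\nu w_{\eta\xi}\rangle$;*
3. *traces of products of at most three operators $S$;*
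4. *the divergence of $w_{\zeta\eta}$ along the fibre.*

*Proof.* For $b_1,\dots,b_4\in A$ and any points $y_j$, the function $gx_0\mapsto\int_H\prod_jb_j(ghy_j)\,\mathrm dh$ is the output of a five-point layer. Its derivatives in the $y_j$ at $x_0$ also lie in $\mathcal A$, as uniform limits of difference quotients. Hence every complete contraction of covariant derivatives of at most four elements of $A$ is shared.

A quadratic polynomial in $\pi$ can have any prescribed gradient and Hessian at $\pi(x)$. So $T_\zeta$ and $\xi\xi^\top$ are Hessians of elements of $A$ along $L\sqcup L'$. This gives item 1. The quantities in item 2 are $\operatorname{tr}(\xi\xi^\top T_\zeta T_\eta)$ and $\operatorname{tr}(\xi\xi^\top T_\zeta T_\nu T_\eta)$. The traces in item 3 differ from those in item 1 by sums of these quantities.

For item 4, let $b,b'$ have gradients $\zeta,\eta$ along the fibres. The divergence of $[\nabla b,\nabla b']$ is shared. The horizontal part of this field is $\sum\varphi_i(\pi)\nabla a_i$, with the same $\varphi_i$ on $U$ and $U'$, so its divergence is shared too. The vertical part is $-2w_{\zeta\eta}$. The ambient divergence of a vertical field equals its divergence along the fibre, because horizontal geodesics stay horizontal. ∎

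**Lemma A.3.** *The required $g$ exists in either of the following cases:*

1. *in some orthonormal tangent frames $e_i$, the components of $S$ and $w$ and the coefficients $\Gamma_{kij}=\langle\nabla_{e_k}e_i,e_j\rangle$ are shared;*
2. *$w=0$, and the $S_\zeta$ are parallel with the same matrices at $x$ and $x'$.*

*Proof.* Complete the tangent frames to frames of $\mathbb R^6$ by the position vector and an orthonormal basis of $N$. In case 1, these frames satisfy the same linear differential equation along the integral curves of $\sum t_ie_i$ from $x$ and $x'$. In case 2, the same holds for parallel tangent frames along geodesics of the fibres.

The orthogonal map matching the initial frames therefore carries $L$ to $L'$ near $x$ and preserves each lifted field $\zeta$. Since $\pi(\exp_y\zeta)=\exp_{\pi(x)}\zeta$, it preserves $\pi$ near $x$. ∎

This settles $\ell=0$. By Lemma A.2, the tensor $w$ vanishes either everywhere on $L\sqcup L'$ or nowhere.

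When $S_\zeta$ has constant eigenvalues $\kappa_i$ and eigenframe $e_i$, we write
$$C_{kij}=\langle(\nabla_{e_k}S_\zeta)e_i,e_j\rangle=(\kappa_i-\kappa_j)\Gamma_{kij}. \tag{9}$$

### A.2 The case $w=0$

The $S_\zeta$ commute by (8). Their characteristic polynomials are shared, since $\ell\le4$. So their joint eigenvalues, which are linear forms on $N$, are shared. Choose $\zeta$ on which distinct forms take distinct values. By (7), the tensor $C$ is totally symmetric.

*At most two distinct eigenvalues.* Equation (9) gives $C=0$, and case 2 of Lemma A.3 applies.

*Three distinct eigenvalues and $\ell=3$.* The only possibly non-zero component is $\gamma=C_{123}$. By (9), the sectional curvature of the plane $e_1\wedge e_2$ is
$$\frac{2\gamma^2}{(\kappa_1-\kappa_3)(\kappa_2-\kappa_3)}.$$
It is shared by the Gauss equation. After reversing $e_1$ on $L'$ if necessary, $\gamma$ is shared, and case 1 of Lemma A.3 applies.

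*At least three distinct eigenvalues and $\ell=4$.* By Theorem A.1, we may move $f$ and $f'$ by isometries so that $L,L'$ lie in level sets of $F$. Let $t$ be arc length on $B$. Then $F=\cos4(\vartheta+t)$ near $x$ and $F=\cos4(\vartheta'+t)$ near $x'$.

From $\Delta F=-32F$, the shared mean curvature $\Delta t$ equals $4\cot4\vartheta=4\cot4\vartheta'$. The two expressions for $F$ therefore agree up to a sign $\epsilon$.

By analyticity, each $b\in A$ is $SO(2)\times SO(3)$-invariant on each copy. It also takes equal values at equal times along the normal great circles from $x$ and $x'$. So the level $F=\phi$ in $X$ has the colour of the level $F=\epsilon\phi$ in $X'$, for every $\phi$. If $\epsilon=1$, any $g\in K$ with $gx=x'$ works.

If $\epsilon=-1$, then $M_+\subset X$ has the colour of $M_-\subset X'$. This colour occupies finitely many levels, because $a_1$ is analytic and non-constant. Lemma 4.1 then carries a sufficiently small regular pentagon from $M_+$ into $M_-$. This contradicts Lemma 2.4.

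### A.3 The case $w\ne0$

Here $r\ge2$, so $\ell\le3$. In each dimension we verify case 1 of Lemma A.3.

**Dimension one.** Write $w_{\zeta\eta}=\alpha(\zeta,\eta)e_1$. The polynomial $\alpha^2$ is shared, so $\alpha$ is shared after choosing the sign of $e_1$. The scalars $S_\zeta$ are shared, and $\Gamma=0$.

**Dimension two.** Since $\dim N=3$, any two bivectors have a common factor. So $\langle w,w'\rangle$ and $\langle w,S_\nu w'\rangle$ are shared for any two fields $w,w'$ of the form $w_{\zeta\eta}$.

Take $e_1=w/|w|$ for one non-zero $w$. Then $\langle w',e_1\rangle$, $(S_\nu)_{11}$ and $(S_\nu)_{22}$ are shared. The remaining components are $\langle w',e_2\rangle$ and $(S_\nu)_{12}$. Their pairwise products are shared, as one reads off from $\langle w',w''\rangle$, $\langle e_1,S_\nu w'\rangle$ and $\operatorname{tr}S_\nu S_\eta$. They are therefore shared after choosing the sign of $e_2$.

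Finally, $\Gamma_{112}=\mathrm de_1^\flat(e_1,e_2)$ is shared by (8), and $\Gamma_{212}=\operatorname{div}e_1$ by Lemma A.2.

**Dimension three.** Put $w=w_{\zeta\eta}$ for any oriented orthonormal basis $\zeta,\eta$ of $N$.

*Step 1: some $S_\zeta$ has distinct eigenvalues.* Suppose $S_\zeta=\kappa I$ for a unit $\zeta$. This condition and the value $\kappa$ are shared. By (7), $S_\eta$ vanishes on $w^\perp$, so $L$ has constant curvature $1+\kappa^2$. By (8), $w^\flat$ is closed. Since $w$ has constant length and divergence, Bochner's formula gives
$$0=|\nabla w|^2+\operatorname{Ric}(w,w)>0,$$
a contradiction.

So the traceless part of $S_\zeta$ is non-zero for every unit $\zeta$. Its determinant is odd in $\zeta$ and hence vanishes for some unit $\zeta$. For this $\zeta$ the eigenvalues $\kappa_i$ are distinct, and they are shared. In an eigenframe, write $w=(w_i)$ and $S_\eta=(b_{ij})$.

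*Step 2: these components are shared.* Block multiplication gives
$$\operatorname{tr}T_\zeta^4=\operatorname{tr}S_\zeta^4+4|S_\zeta w|^2+2|w|^4,$$
$$\operatorname{tr}T_\zeta^2T_\eta^2=\operatorname{tr}S_\zeta^2S_\eta^2+|S_\zeta w|^2+|S_\eta w|^2+|w|^4 .$$
The first identity holds for every unit $\zeta$, and $\operatorname{tr}S_\zeta^4$ is determined by lower traces. By polarisation all $\langle S_\nu w,S_\xi w\rangle$ are shared. Hence so is $\operatorname{tr}S_\zeta^2S_\eta^2$.

For $p=0,1,2$, the quantities $\langle w,S_\zeta^pw\rangle$, $\operatorname{tr}S_\zeta^pS_\eta$ and $\operatorname{tr}S_\zeta^pS_\eta^2$ are now shared. Solving Vandermonde systems shows that $w_i^2$, $b_{ii}$ and $\sum_jb_{ij}^2$ are shared, and therefore each $b_{ij}^2$ is. From $\operatorname{tr}S_\eta^3$ we obtain $b_{12}b_{23}b_{31}$.

For $i<j$ put $\psi_{ij}=w_iw_jb_{ij}$. The squares of these three numbers and their product are shared. So are $\sum\psi_{ij}$ and $\sum(\kappa_i+\kappa_j)\psi_{ij}$, by $\langle w,S_\eta w\rangle$ and $\langle S_\zeta w,S_\eta w\rangle$. If the triple differed between two points, these two linear conditions would force all three entries to differ. All three would then be non-zero and change sign, which would change their product. Thus each $\psi_{ij}$ is shared.

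Give the complete graph on $\{0,1,2,3\}$ the weight $w_i$ on $0i$ and $b_{ij}$ on $ij$, and delete the edges of weight zero. The product around each triangle is shared. Expanding $|S_\eta w|^2$ shows that the sum of the products around the three four-cycles is shared. If one four-cycle is chordless, it is the only non-zero term of that sum.

Chordless cycles generate the cycle space, so the weights at any two points differ only by signs attached to the vertices. Reversing suitable $e_i$ on $L'$ makes all $w_i$ and $b_{ij}$ shared.

*Step 3: the connection is shared.* Let $\delta$ denote the difference between values at two points of $L\sqcup L'$. By (7), $\delta C$ is totally symmetric. By (9), its only possibly non-zero component is $\gamma=\delta C_{123}$. For distinct $i,j,k$, equation (8) gives
$$0=\delta\,\mathrm dw^\flat(e_i,e_j)=-w_k\,\gamma\Big(\frac1{\kappa_j-\kappa_k}-\frac1{\kappa_i-\kappa_k}\Big).$$
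Some $w_k$ is non-zero, so $\gamma=0$. Hence $\Gamma$ is shared, and Proposition 4.3 follows. ∎
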